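# On the Complexity of Network Lasso Solution Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

The network Lasso (nLasso) recovers a graph signal from its values on $m$ sampled nodes. Its dual is a flow problem whose capacities are scaled by the regularization parameter $\lambda$, which suggests computing the solutions for all $\lambda$ with parametric flow methods. We determine how far this can succeed. The exact solution path has precisely $2^m-m$ linear pieces in the worst case. If a node-wise error $\varepsilon$ is allowed, polynomially many pieces suffice for every graph and all edge weights. Up to logarithmic factors, and unless $\varepsilon$ is extremely small, the worst-case number is $m/\sqrt\varepsilon$ on the sampled nodes and $\min\{m^{3/2}/\sqrt\varepsilon,\ m/\varepsilon\}$ on all nodes. Following the predictions at unsampled nodes is therefore polynomially harder than following the fit. The upper bounds are attained by bisection. The lower bounds come from a small graph on which nLasso acts as a counter.

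## 1. Introduction

The nLasso fits a signal to networked data while penalizing its total variation (TV) [2]. Jung [1] showed that, for squared error on a sampling set, its dual is a minimum-cost flow problem in which $\lambda$ multiplies the edge capacities. He asked how parametric flow algorithms might deliver entire solution paths efficiently. Any such algorithm has to write down its answer, so we study the size of that answer.

The path is piecewise linear and can be traced piece by piece [3, 4]. On weighted chains with $n$ nodes it has $\Theta(n^2)$ pieces in the worst case [5]. For the ordinary Lasso with $p$ variables, the worst case is exactly $(3^p+1)/2$ [6]. That example relies on choosing the design matrix, whereas the design of nLasso only selects coordinates.

Parametric flow and cut problems are known to have exponentially many breakpoints [7, 8], even with two source-sink monotone parameters [9]. Our constructions borrow the ideas of doubling and of counting with paired nodes from this literature. In contrast to [7–9], one of our two parameters has to act equally on all sampled nodes. We also need to control how far the solution moves, and not only how often it changes.

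Approximate paths are usually measured by the objective value. Accuracy $\delta$ takes $O(1/\sqrt\delta)$ grid points, with constants that depend on the data and on the range of $\lambda$ [6, 10, 11]. Through strong convexity this gives $O(1/\varepsilon)$ points for error $\varepsilon$ in the signal. We obtain the rate $1/\sqrt\varepsilon$ for the signal itself, on the whole range $\lambda>0$ and independently of the edge weights.

Our contributions are the following.

- We determine the worst-case size of approximate nLasso paths up to logarithmic factors. It differs polynomially between sampled and unsampled nodes.
- We show that the sum of the $s$ largest fitted values is convex in $\lambda$. This bounds the total bending of the path and yields a computable error certificate.
- We construct a graph with $O(\log^3R)$ nodes on which a fitted value oscillates $R$ times with amplitude of order $R^{-2}$.
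- We find the exact worst-case number of pieces of the path.

**Notation.** For a vector $z$ and a set $A$ we write $z(A)=\sum_{i\in A}z_i$. The total weight of the edges leaving a node set $S$ is $\operatorname{cut}(S)$. Logarithms are natural unless a base is shown.

## 2. Solution Paths and Minimum Cuts

Consider an undirected graph $\mathcal G=(\mathcal V,\mathcal E,\mathbf W)$ with positive edge weights. Labels $x_i\in[-1,1]$ are given on a sampling set $\mathcal M\subseteq\mathcal V$ of size $m$. Components without a sampled node are discarded. The nLasso problem of [1] is

$$
\min_{\tilde{\mathbf x}\in\mathbb R^{\mathcal V}}\ \frac12\sum_{i\in\mathcal M}(x_i-\tilde x_i)^2+\lambda\sum_{\{i,j\}\in\mathcal E}W_{i,j}|\tilde x_i-\tilde x_j|. \tag{1}
$$

Scaling the labels and $\lambda$ by a common factor scales the solutions by that factor, so the label range is only a normalization. All solutions agree on $\mathcal M$. We denote the pointwise smallest solution by $\hat{\mathbf x}(\lambda)$.

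A *level set* is a set of the form $\{i\in\mathcal M:\hat x_i>t\}$ with $t\in\mathbb R$. For $A\subseteq\mathcal M$, the maximum flow from $A$ to $\mathcal M\setminus A$ under the capacities $\mathbf W$ has the value

$$F(A)=\min\{\operatorname{cut}(S):S\cap\mathcal M=A\}.$$

The next lemma collects standard consequences of flow duality (cf. [1, 12–14]). A proof is in the supplementary material.

**Lemma 1.** *The path $\hat{\mathbf x}(\lambda)$ is continuous, takes values in $[-1,1]$, and has the following properties.*

*(a) For all $A\subseteq\mathcal M$ we have $|x(A)-\hat x(A)|\le\lambda F(A)$. Level sets satisfy $x(A)-\hat x(A)=\lambda F(A)$.*

*(b) The level set at $t$ minimizes $\lambda F(A)-x(A)+t|A|$ over $A\subseteq\mathcal M$. A set is a level set if and only if it is the unique minimizer for some $t$.*

*(c) Each $u\in\mathcal V$ has a family $\mathcal A_u$ of nonempty subsets of $\mathcal M$, independent of $\lambda$ and the labels, with $\hat x_u=\max_{A\in\mathcal A_u}\min_{i\in A}\hat x_i$.*

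*(d) Deleting edges of total weight $w$ changes each value on $\mathcal M$ by at most $2\sqrt{\lambda w}$.*

Let $I_A$ be the set of $\lambda>0$ for which $A$ is a level set. By (b), it is the projection of an open convex subset of the $(\lambda,t)$-plane, hence an open interval. Between consecutive endpoints of these finitely many intervals, the order of the sampled values is fixed, including ties.

Let $\bar x_u(\lambda)$ be the average label of the sampled nodes $i$ with $\hat x_i(\lambda)=\hat x_u(\lambda)$. Subtract the equations in (a) for two consecutive level sets, and apply (c). This shows that between consecutive endpoints $\bar x_u$ is constant and

$$\hat x_u(\lambda)=\bar x_u+\lambda\cdot\text{const}\qquad\text{for every }u\in\mathcal V. \tag{2}$$

**Definition 2.** An *$\varepsilon$-approximation with $N$ pieces* on $\mathcal U\subseteq\mathcal V$ consists of a partition of $(0,\infty)$ into $N$ intervals and an affine function of $\lambda$ for each interval. This function must be within $\varepsilon$ of $\hat{\mathbf x}(\lambda)$ at every node of $\mathcal U$, throughout its interval. The pieces need not join continuously.

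## 3. Network Lasso and its Path Complexity

Let $N_{\rm all}(m,\varepsilon)$ be the least number of pieces that suffices on $\mathcal U=\mathcal V$ for every instance with at most $m$ sampled nodes. The number of unsampled nodes is unrestricted. Define $N_{\rm smp}(m,\varepsilon)$ in the same way for $\mathcal U=\mathcal M$. It also measures the complexity of the flows $x_i-\hat x_i$ on the added edges of the extended graph in [1].

**Theorem 3.** *There are absolute constants $c,C>0$ with the following properties. For $m\ge2$ and $0<\varepsilon\le1/2$,*

$$
N_{\rm smp}\le C\,\frac{m}{\sqrt\varepsilon}\,\log m\,\sqrt{\log\frac m\varepsilon},\qquad
N_{\rm all}\le C\min\Big\{\frac{m^{3/2}}{\sqrt\varepsilon},\frac m\varepsilon\Big\}\log\frac m\varepsilon. \tag{3}
$$

*If $\varepsilon\le2^{-18}$ and $m\ge C\log^3(1/\varepsilon)$, then also*

$$
N_{\rm smp}\ge\frac{c}{\log^3(1/\varepsilon)}\,\frac{m}{\sqrt\varepsilon},\qquad
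N_{\rm all}\ge\frac{c}{\log^3(1/\varepsilon)}\min\Big\{\frac{m^{3/2}}{\sqrt\varepsilon},\frac m\varepsilon\Big\}. \tag{4}
$$

*The lower bounds hold on connected graphs with at most $2m$ nodes on which (1) has a unique solution for every $\lambda$.*

At $\varepsilon=1/m$, for example, the fit needs $m^{3/2}$ pieces and the predictions need $m^2$, up to logarithmic factors.

The upper bounds are constructive. Once minimum cuts between pairs of sampled nodes are known, the method of Section 5 solves (1) at $O(1)$ values of $\lambda$ per piece. Each such solution is one monotone parametric maximum-flow computation [12, 13]. No comparable method exists for the exact path.

**Theorem 4.** *For every $m\ge1$, we have $N_{\rm all}(m,0)=N_{\rm smp}(m,0)=2^m-m$.*

We prove (4) in Section 4, (3) in Section 5, and Theorem 4 in the supplementary material.

## 4. Combinatorial Aspects

Many breakpoints do not by themselves obstruct approximation, because the path may barely move between them. The following construction makes the movements large.

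**Proposition 5.** *For every integer $R\ge2$ there is a connected, fully sampled graph with at most $72\lceil\log_2R\rceil^3$ nodes whose labels lie in $[-1,1]$ and sum to zero. It has a node $o$ with negative label such that, for some $\lambda_1<\dots<\lambda_{2R}$,*

$$(-1)^k\,\hat x_o(\lambda_k)\ge\gamma:=2^{-11}R^{-2}\qquad\text{for }k=1,\dots,2R.$$

*Proof.* The level set at zero will store two copies of a number that counts down as $\lambda$ grows. The node $o$ will show its last digit.

*The number system.* Put $\ell=\lceil\log_2R\rceil$, $b=6\ell$, $Q=b^2$ and $D=b^2-3b$. Write $R-1$ in base $D+1$. Let $r\le\ell$ be the number of digits and $D_r\ge1$ the leading digit. Set $D_0=1$ and $D_j=D$ for $0<j<r$. The place values are $a_0=1$ and $a_j=2Q^{j-1}$ for $1\le j\le r$. By induction,

$$\sum_{l<j}a_lD_l<a_j. \tag{5}$$

Consider the numbers $\nu=\sum_{j=0}^ra_jc_j$ with digits $c_j\in\{0,\dots,D_j\}$. By (5) they are distinct and ordered lexicographically, so $c_0$ alternates along them. There are $2(D_r+1)(D+1)^{r-1}\ge2R$ of them. Since $((D+1)/Q)^{r-1}\ge(1-3/b)^\ell\ge1/2$, the largest one satisfies

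$$X:=\sum_ja_jD_j<(D_r+1)a_r\le4D_rQ^{r-1}\le8D_r(D+1)^{r-1}\le8R. \tag{6}$$

*The graph.* We normalize the labels at the end. For $0\le j\le r$ and $1\le l\le D_j$, take nodes $p_{j,l}$ and $q_{j,l}$ with labels $a_j$ and $-a_j$. Add nodes $s^+$ and $s^-$ with labels $2X$ and $-2X$.

Whenever $j\ne j'$, join $p_{j,l}$ to $q_{j',l'}$ with weight $a_ja_{j'}/2$. Join $p_{j,l}$ to $s^-$, and $q_{j,l}$ to $s^+$, with weight

$$\omega_{j,l}=\tfrac12a_j\big[(2l-1)a_j+3X-a_jD_j\big].$$

This graph is connected and has at most $4+2rD\le72\ell^3$ nodes.

*Its cuts.* Call $S$ *admissible* if $s^+\in S$ and $s^-\notin S$. For such a set define

$$u_j=a_j\,|\{l:p_{j,l}\in S\}|,\qquad v_j=a_j\,|\{l:q_{j,l}\notin S\}|,\qquad d_j=u_j-v_j,$$

and $u=\sum_ju_j$, $v=\sum_jv_j$. If $\xi$ indicates $p\in S$ and $\zeta$ indicates $q\notin S$, then $1-\xi-\zeta+2\xi\zeta$ indicates that the edge $\{p,q\}$ is cut. Up to a constant, these edges therefore contribute

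$$\sum_{j\ne j'}u_jv_{j'}-\tfrac12\sum_j(X-a_jD_j)(u_j+v_j)$$

to the cut. Adding the edges at $s^\pm$, and using $\sum_{l\le k}(2l-1)=k^2$, gives

$$\operatorname{cut}(S)=\text{const}+uv+\tfrac12\sum_jd_j^2+X(u+v)+\sigma(S).$$

Here $\sigma(S)\ge0$, with equality exactly when all the index sets defining $u_j$ and $v_j$ are initial segments. Also, $x(S)=X+u+v$.

Fix a number $\nu=\sum_ja_jc_j$ and set $\lambda=1/(X+\nu)$. Up to a constant, $\operatorname{cut}(S)-x(S)/\lambda$ equals

$$H(S)=(u-\nu)(v-\nu)+\tfrac12\sum_jd_j^2+\sigma(S).$$

Let $S_\nu$ be the admissible set with $u_j=v_j=a_jc_j$ for all $j$ and $\sigma=0$. Then $H(S_\nu)=0$. Put $\Delta(S)=|S|-|S_\nu|=\sum_jd_j/a_j$. We claim that every other admissible set satisfies

$$H(S)>0\qquad\text{and}\qquad H(S)\ge|\Delta(S)|/8. \tag{7}$$

If all $d_j$ vanish, then $\Delta=0$ and $H=(u-\nu)^2+\sigma>0$. Otherwise let $j$ be the largest index with $d_j\ne0$, and write $|d_j|=ka_j$ with an integer $k\ge1$. The inequality $(u-\nu)(v-\nu)\ge-(u-v)^2/4$ gives

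$$4H\ge2\sum_ld_l^2-\Big(\sum_l|d_l|\Big)^2.$$

- If $j=0$, then $4H\ge1=|\Delta|$.
- If $j=1$, then $4H\ge(2k-|d_0|)^2\ge k$, while $|\Delta|\le k+1\le2k$.
- If $j\ge2$, put $\alpha=|d_j|$, $\beta=|d_{j-1}|$ and $\theta=\sum_{l\le j-2}|d_l|$. Then $\beta\le(1-3/b)\alpha$, and $\theta\le\alpha/Q$ by (5). Therefore
$$4H\ge(\alpha-\beta)^2-2\theta(\alpha+\beta)-\theta^2\ge(9-4-1)\,\alpha^2/Q.$$
This yields $H\ge4k^2Q^{2j-3}\ge k+jQ\ge|\Delta|$.

This proves (7).

*The solution.* Each of $s^\pm$ has weighted degree $\sum_{j,l}\omega_{j,l}=3X^2/2$. Since $\lambda\le1/X$, Lemma 1(a) gives $\hat x_{s^+}\ge X/2$ and $\hat x_{s^-}\le-X/2$. For $|t|<\lambda/8$, the level set at $t$ is thus admissible. By Lemma 1(b) it minimizes $H+(t/\lambda)\Delta$ among admissible sets, so it equals $S_\nu$ by (7). Hence $\hat x_i\ge\lambda/8$ on $S_\nu$ and $\hat x_i\le-\lambda/8$ elsewhere, where $\lambda/8\ge1/(16X)$.

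The node $o=q_{0,1}$ lies in $S_\nu$ exactly when $c_0=0$. Let $\nu$ run downwards from $X$, which has $c_0=1$. Then $\lambda$ increases and $\hat x_o$ alternates in sign, starting with a negative value. Finally, divide the labels and $\lambda$ by $2X$. The amplitude becomes at least $1/(32X^2)$, which is at least $\gamma$ by (6). ∎

**Proof of the lower bounds (4).** Call three parameter values an *obstruction* if no piece of an $\varepsilon$-approximation can contain all three. If $K$ obstructions span intervals with disjoint interiors, then more than $K$ pieces are needed.

Put $L=72\lceil\log_2(1/\varepsilon)\rceil^3$ and $T=\lfloor m/(2L)\rfloor$. For $C$ large enough, $T\ge2$. Both choices of $R$ below satisfy $2\le R\le1/\varepsilon$, so the graph of Proposition 5 has at most $L$ nodes.

By Lemma 1(a), $\hat x_o$ is negative for small $\lambda$. For large $\lambda$ the only level sets are $\emptyset$ and $\mathcal M$, so $\hat x_o$ equals the mean label, which is zero. Hence $\hat x_o\le0$ outside some interval $[\lambda_-,\lambda_+]\subset(0,\infty)$ containing all $\lambda_k$.

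Fix $\Lambda>\lambda_+/\lambda_-$. Take $T$ disjoint copies of the graph and multiply the weights of copy $\tau\in\{1,\dots,T\}$ by $\Lambda^{-\tau}$. Its node $o_\tau$ oscillates at the parameters $\Lambda^\tau\lambda_k$, where all other $o_{\tau'}$ have nonpositive values. All edges added below are taken so light that no sampled value moves by more than $\varepsilon/2$ for $\lambda\le\Lambda^T\lambda_+$. This is possible by Lemma 1(d).

*Sampled nodes.* Take $R=\lfloor2^{-6}\varepsilon^{-1/2}\rfloor$, so that $\gamma\ge2\varepsilon$, and connect the copies by light edges. At $\Lambda^\tau\lambda_{2k-1}$, $\Lambda^\tau\lambda_{2k}$ and $\Lambda^\tau\lambda_{2k+1}$, any $\varepsilon$-approximation has the signs $-,+,-$ at $o_\tau$. No affine function does this. We obtain $T(R-1)$ obstructions with disjoint interiors, which gives the first bound.

*All nodes.* Take instead

$$P=\big\lfloor\min\{m/8,\ 2^{-18}/\varepsilon\}\big\rfloor,\qquad R=\big\lfloor2^{-8}(P\varepsilon)^{-1/2}\big\rfloor,$$

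so that $\gamma\ge32P\varepsilon$. For a small $\eta>0$, add the following nodes to the $T$ disjoint copies:

- sampled nodes $g_0,\dots,g_{2P}$ with labels $\theta_p=7(p+1)\varepsilon$, and a sampled node $g_\top$ with label $1$;
- an unsampled *hub*, joined to each $o_\tau$ with weight $\eta$ and to $g_\top$ with weight $(T-1)\eta$;
- unsampled *probes* $f_1,\dots,f_{2P}$, where $f_p$ is joined to the hub, to $g_{p-1}$ and to $g_p$, each with weight $\eta/(4P)$.

The graph is connected. It has at most $TL+2P+2\le m$ sampled nodes and $2P+1\le m$ unsampled nodes.

Given the sampled values, the unsampled values minimize the TV. Each probe therefore takes the median of its three neighbours. After eliminating the probes, their edges contribute an $(\eta/2)$-Lipschitz function of the hub value. The other edges at the hub contribute a convex piecewise linear function whose slopes are odd multiples of $\eta$. The hub value is consequently the median of $2T-1$ numbers, namely the $T$ values $\hat x_{o_\tau}$ and $T-1$ copies of $\hat x_{g_\top}$. In particular, the solution is unique.

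At $\Lambda^\tau\lambda_{2k-1}$ this median is at most $\varepsilon/2<\theta_0$. At $\Lambda^\tau\lambda_{2k}$ it is at least $\gamma-\varepsilon/2>\theta_{2P}$. By continuity, the hub takes the values $\theta_0,\dots,\theta_{2P}$ at an increasing sequence of parameters in between.

For $1\le j\le P$, consider the three of these parameters that belong to $\theta_{2j-2},\theta_{2j-1},\theta_{2j}$. Up to errors of at most $\varepsilon/2$, two of the probes take the values

$$f_{2j-1}:\ (\theta_{2j-2},\theta_{2j-1},\theta_{2j-1}),\qquad f_{2j}:\ (\theta_{2j-1},\theta_{2j-1},\theta_{2j}).$$

In an $\varepsilon$-approximation, their difference is thus within $3\varepsilon$ of $(7\varepsilon,0,7\varepsilon)$. Its middle value is smaller than both outer values, which is impossible for an affine function.

We have found $TRP$ obstructions with disjoint interiors. Since $RP\ge2^{-9}\sqrt{P/\varepsilon}$, the second bound follows. ∎

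## 5. Computational Aspects

We first bound the total bending of the path. Let $h_s(\lambda)$ be the sum of $\bar x_i(\lambda)$ over the $s$ sampled nodes with the largest values $\hat x_i(\lambda)$. Ties do not affect this sum. Superscripts $-$ and $+$ denote limits from the left and right.

**Proposition 6.** *Each $h_s$ is nonincreasing. Let $u\in\mathcal V$ and $\lambda_0>0$, and suppose that the sampled nodes with value $\hat x_u(\lambda_0)$ occupy the ranks $p+1,\dots,q$ in decreasing order. If $q=p+1$, then $\bar x_u^+=\bar x_u^-$ at $\lambda_0$. Otherwise*

$$|\bar x_u^+-\bar x_u^-|\le\max\{h_{p+1}^--h_{p+1}^+,\ h_{q-1}^--h_{q-1}^+\}. \tag{8}$$

*Proof.* Let $\mathcal C$ be this group of sampled nodes and $t$ its value at $\lambda_0$. By continuity, $\mathcal C$ keeps its block of ranks near $\lambda_0$. By (2), on the two sides of $\lambda_0$,

$$\hat x_i(\lambda)=t\lambda/\lambda_0+(1-\lambda/\lambda_0)\,\bar x_i^{\pm}\qquad\text{for }i\in\mathcal C.$$

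So $\mathcal C$ is ranked by decreasing $\bar x_i^-$ on the left and by increasing $\bar x_i^+$ on the right. Both families sum to $x(\mathcal C)$. The first $p$ nodes contribute the sum of their labels to $h_{p+j}$, at $\lambda_0$ and on both sides.

The remaining contribution to $h_{p+j}$, for $0\le j\le|\mathcal C|$, is the sum of the $j$ largest $\bar x_i^-$ on the left. It is $jx(\mathcal C)/|\mathcal C|$ at $\lambda_0$, and the sum of the $j$ smallest $\bar x_i^+$ on the right. These three numbers are nonincreasing. Since $h_s$ is piecewise constant and the argument applies to every group, $h_s$ is nonincreasing.

The cases $j=1$ and $j=|\mathcal C|-1$ give

$$h_{p+1}^--h_{p+1}^+=\max_{\mathcal C}\bar x^--\min_{\mathcal C}\bar x^+,\qquad h_{q-1}^--h_{q-1}^+=\max_{\mathcal C}\bar x^+-\min_{\mathcal C}\bar x^-.$$

By Lemma 1(c), on each side of $\lambda_0$ the node $u$ follows some node of $\mathcal C$. This proves (8), and also the claim for $|\mathcal C|=1$. ∎

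By (2), $h_s$ is the intercept of the tangent to the sum of the $s$ largest sampled values. Its monotonicity means that this sum is convex in $\lambda$. Convex functions can be approximated at the rate $1/\sqrt\varepsilon$ by bisection [15], and (8) transfers this rate to individual nodes.

**Corollary 7.** *Suppose that, on a closed interval $J\subset(0,\infty)$, every level set has at most $\mu$ or at least $m-\mu$ elements. Let $\Psi$ be the sum of the $h_s$ with $0<s<m$ and $\min\{s,m-s\}\le\mu+1$. Then $\Psi$ decreases by at most $4(\mu+1)^2$ over $(0,\infty)$. On any $[\alpha,\beta]\subseteq J$, linear interpolation between $\hat{\mathbf x}(\alpha)$ and $\hat{\mathbf x}(\beta)$ has error at most*

$$\tfrac14\log(\beta/\alpha)\,\big(\Psi(\alpha)-\Psi(\beta)\big) \tag{9}$$

*at every node.*

*Proof.* We have $|h_s|\le s$ and $|x(\mathcal M)-h_s|\le m-s$. So each of the at most $2(\mu+1)$ terms of $\Psi$ decreases by at most $2(\mu+1)$.

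The numbers $p$ and $q$ in (8) are sizes of level sets. Hence $h_{p+1}$ and $h_{q-1}$ are terms of $\Psi$. By (2) and (8), the slope of $\hat x_u$ jumps by at most $(\Psi^--\Psi^+)/\lambda_0$ at $\lambda_0\in(\alpha,\beta)$. A unit jump in slope causes an interpolation error of at most $(\lambda_0-\alpha)(\beta-\lambda_0)/(\beta-\alpha)$. Moreover,

$$\frac{(\lambda_0-\alpha)(\beta-\lambda_0)}{\lambda_0(\beta-\alpha)}\le\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}=\tanh\Big(\tfrac14\log\frac\beta\alpha\Big)\le\tfrac14\log\frac\beta\alpha.$$

Summing over $\lambda_0$ gives (9). ∎

The certificate (9) needs only the solutions at $\alpha$ and $\beta$. Our method starts from $J$ and splits an interval at $\sqrt{\alpha\beta}$ whenever (9) exceeds $\varepsilon$.

Let $J$ have length $\ell$ on the logarithmic scale, and let $\Psi$ decrease by $\Delta$ on $J$. Put $Y=\ell\Delta/(4\varepsilon)$. At depth $d$, at most $\min\{2^d,Y2^{-d}\}$ intervals are split. These numbers sum to at most $4\sqrt Y$, so the number of pieces is at most

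$$1+2\sqrt{\ell\Delta/\varepsilon}. \tag{10}$$

It remains to remove the dependence on the range of $\lambda$. We treat heavy connections as rigid and delete light ones, a device familiar from cut sparsification [16].

**Proof of the upper bounds (3).** Put $\rho=(4m/\varepsilon)^2$ and $J_k=[\rho^k,\rho^{k+1}]$ for $k\in\mathbb Z$. Let $\kappa(i,j)$ be the minimum cut value between $i,j\in\mathcal M$, with $\kappa(i,i)=\infty$. Since $\kappa(i,l)\ge\min\{\kappa(i,j),\kappa(j,l)\}$, the relation $\kappa(i,j)>\rho^{-k}$ defines a partition $\Pi_k$ of $\mathcal M$. These partitions become coarser as $k$ grows. Call $k$ *active* if $\Pi_{k-1}\ne\Pi_{k+2}$. At most $3(m-1)$ indices are active.

For each pair of nodes in different classes of $\Pi_{k+2}$, delete the edges of a minimum cut between them in $\mathcal G$. Call the resulting graph $\mathcal G_k$. On $J_k$, the deleted weight $w$ satisfies $\lambda w\le m^2/(2\rho)=\varepsilon^2/32$. For $\lambda\in J_k$ we obtain three facts.

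1. The sampled values in $\mathcal G_k$ and $\mathcal G$ differ by less than $\varepsilon/2$, by Lemma 1(d).
2. Each class $K\in\Pi_{k+2}$ is the sampling set of a union of components of $\mathcal G_k$, which forms a separate nLasso instance.
3. The solution on $\mathcal G_k$ is constant on each class of $\Pi_{k-1}$. Indeed, a level set $A$ splitting such a class would have $\lambda F(A)>\rho-1>2m$ in $\mathcal G_k$, contrary to Lemma 1(a).

If $K\in\Pi_{k+2}$ is also a class of $\Pi_{k-1}$, its value in $\mathcal G_k$ is therefore its mean label. On a maximal run of inactive indices the partition is fixed, so the sampled values in $\mathcal G$ stay within $\varepsilon/2$ of one vector. By Lemma 1(c), the solution at any one parameter of the run is then an $\varepsilon$-approximation on $\mathcal V$ for the whole run. These runs need at most $3m$ pieces.

*All nodes.* On each active $J_k$, apply bisection to $\mathcal G$ with $\mu=m$. The decreases of $\Psi$ sum to at most $4(m+1)^2$. By (10) and the Cauchy–Schwarz inequality, the total number of pieces is $O(m^{3/2}\sqrt{\log\rho}/\sqrt\varepsilon)$.

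Alternatively, (2) gives $|\lambda\,d\hat x_u/d\lambda|=|\hat x_u-\bar x_u|\le2$. So $\lceil\varepsilon^{-1}\log\rho\rceil$ constant pieces suffice on each active $J_k$. The better of these two counts gives the bound on $N_{\rm all}$.

*Sampled nodes.* For each $K\in\Pi_{k+2}$, choose a largest class $K_0\in\Pi_{k-1}$ inside $K$. Put $\mu(K)=|K\setminus K_0|$ and $\mu_k=\sum_K\mu(K)$. By fact 3, each level set of the instance of $K$ contains $K_0$ or avoids it. Corollary 7 thus applies to this instance on $J_k$ with $\mu=\mu(K)$.

Classes with $\mu(K)=0$ have constant values. For the other classes, add up their functions $\Psi$. The sum is a valid certificate for all of them, and it decreases by at most $16\mu_k^2$. Bisection on $\mathcal G_k$ with tolerance $\varepsilon/2$ needs at most $1+12\mu_k\sqrt{\log\rho}/\sqrt\varepsilon$ pieces. By fact 1, the result is an $\varepsilon$-approximation on $\mathcal M$ for $\mathcal G$ over $J_k$.

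If a node is counted in $\mu_k$, its class at least doubles in size from $\Pi_{k-1}$ to $\Pi_{k+2}$. This happens at most $\log_2m$ times in each residue class of $k$ modulo $3$. Hence $\sum_k\mu_k\le3m\log_2m$, which gives the bound on $N_{\rm smp}$. ∎

## 6. A Worked Example

For $R=2$, the graph of Proposition 5 can be checked by hand. We omit the index $l$ and the final normalization. The nodes $p_0,p_1,s^+$ have labels $1,2,6$, and $q_0,q_1,s^-$ have the opposite labels. The edges $\{p_0,q_1\}$ and $\{p_1,q_0\}$ have weight $1$, while $\omega_0=9/2$ and $\omega_1=9$.

The solution satisfies $\hat x_{q_j}=-\hat x_{p_j}$ and, at the parameters below, $\hat x_{s^\pm}=\pm(6-27\lambda/2)$. The edges at $s^\pm$ are saturated. Let $y$ be the common flow on $p_0\to q_1$ and $p_1\to q_0$.

| $\nu$ | $\lambda$ | $y$ | $\hat x_{p_1}=2-9\lambda-y$ | $\hat x_{p_0}=1-9\lambda/2-y$ |
|---|---|---|---|---|
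| 3 | 1/6 | 1/6 | 1/3 | 1/12 |
| 2 | 1/5 | 3/20 | 1/20 | −1/20 |
| 1 | 1/4 | −3/16 | −1/16 | 1/16 |
| 0 | 1/3 | −1/3 | −2/3 | −1/6 |

In each row $|y|\le\lambda$, and every edge with unequal end values is saturated towards the smaller value. This certifies optimality. The signs in the last two columns spell out $\nu$ in binary.

## 7. Conclusion

No parametric flow method can list exact nLasso paths in polynomial time, since they can have $2^m-m$ pieces. For any fixed accuracy, however, the entire path can be obtained from a nearly linear number of nLasso solutions. Theorem 3 gives the dependence on $m$ and $\varepsilon$ up to logarithmic factors and shows that unsampled nodes change it.

We have not determined the logarithmic factors, nor the complexity for positive $\varepsilon$ below $\exp(-\Theta(m^{1/3}))$. Our examples also use edge weights of very different magnitudes. It would be interesting to know whether the gap between sampled and unsampled nodes persists for unit weights.

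## References

[1] A. Jung, "On the duality between network flows and network Lasso," arXiv:1910.01805, 2019.

[2] D. Hallac, J. Leskovec and S. Boyd, "Network Lasso: Clustering and optimization in large graphs," *Proc. KDD*, 2015.

[3] H. Hoefling, "A path algorithm for the fused Lasso signal approximator," *J. Comput. Graph. Statist.*, 2010.

[4] R. J. Tibshirani and J. Taylor, "The solution path of the generalized lasso," *Ann. Statist.*, 2011.

[5] J. Bento, R. Furmaniak and S. Ray, "On the complexity of the weighted fused Lasso," arXiv:1801.04987, 2018.

[6] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," *Proc. ICML*, 2012.

[7] N. Zadeh, "A bad network problem for the simplex method and other minimum cost flow algorithms," *Math. Program.*, 1973.

[8] P. J. Carstensen, "Complexity of some parametric integer and network programming problems," *Math. Program.*, 1983.

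[9] M. Allman, V. Lo and S. T. McCormick, "Complexity of source-sink monotone 2-parameter min cut," *Oper. Res. Lett.*, 2022.

[10] J. Giesen, J. Müller, S. Laue and S. Swiercy, "Approximating concavely parameterized optimization problems," *Proc. NIPS*, 2012.

[11] E. Ndiaye, T. Le, O. Fercoq, J. Salmon and I. Takeuchi, "Safe grid search with optimal complexity," *Proc. ICML*, 2019.

[12] D. S. Hochbaum, "An efficient algorithm for image segmentation, Markov random fields and related problems," *J. ACM*, 2001.

[13] A. Chambolle and J. Darbon, "On total variation minimization and surface evolution using parametric maximum flows," *Int. J. Comput. Vis.*, 2009.

[14] F. Bach, "Learning with submodular functions: A convex optimization perspective," *Found. Trends Mach. Learn.*, 2013.

[15] G. Rote, "The convergence rate of the sandwich algorithm for approximating convex functions," *Computing*, 1992.

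[16] A. A. Benczúr and D. R. Karger, "Randomized approximation schemes for cuts and flows in capacitated graphs," *SIAM J. Comput.*, 2015.

## 8. Supplementary Material

**Proof of Lemma 1.** We begin with (c). The cut function is submodular, so the minimization defining $F(A)$ has a smallest solution $S(A)$. For $A\subseteq B$, submodularity shows that $S(A)\cap S(B)$ also attains $F(A)$. Hence $S(A)\subseteq S(B)$. Moreover, $S(\emptyset)=\emptyset$ and $S(\mathcal M)=\mathcal V$.

The TV of a signal $\tilde{\mathbf x}$ equals $\int\operatorname{cut}(\{\tilde{\mathbf x}>t\})\,dt$. Among signals with given values $z$ on $\mathcal M$, the minimum TV is therefore $f(z)=\int F(\{z>t\})\,dt$. The smallest minimizer exceeds $t$ exactly on $S(\{z>t\})$. This is (c), with $\mathcal A_u=\{A:u\in S(A)\}$.

The function $f$ is convex, being a partial minimum of the TV. The sampled values minimize the strongly convex function $\frac12\|z-x\|_2^2+\lambda f(z)$. They are thus unique and continuous in $\lambda$ and in the labels. They lie in $[-1,1]$, because truncation does not increase (1). By (c), continuity and this bound extend to all nodes.

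For (a), the optimality conditions of (1) provide a flow with three properties [1]. It respects the capacities $\lambda W_{i,j}$. Its net outflow is $x_i-\hat x_i$ at sampled nodes and zero elsewhere. It saturates each edge with unequal end values towards the smaller value. Summing the outflows over $S(A)$ gives the inequality. Summing them over $\{u\in\mathcal V:\hat x_u>t\}$ gives the equality.

For (b), part (a) yields

$$\lambda F(A)-x(A)+t|A|\ge\sum_{i\in A}(t-\hat x_i),$$

with equality for level sets. The level set at $t$ minimizes the right side, and hence the left side. It does so uniquely when $t$ is not a sampled value. Every level set arises from such a $t$.

For (d), let $\mathcal L$ and $\mathcal L'$ be the objectives before and after the deletion. Let $\hat{\mathbf x}$ and $\hat{\mathbf x}'$ be minimizers with values in $[-1,1]$. Then

$$\mathcal L'(\hat{\mathbf x}')+\tfrac12\sum_{i\in\mathcal M}(\hat x_i-\hat x_i')^2\le\mathcal L'(\hat{\mathbf x})\le\mathcal L(\hat{\mathbf x})\le\mathcal L(\hat{\mathbf x}')\le\mathcal L'(\hat{\mathbf x}')+2\lambda w.\qquad∎$$

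**Proof of Theorem 4, upper bound.** Let $A\ne\emptyset,\mathcal M$ be a level set. Lemma 1(a) gives $x(A)\ge\hat x(A)$ and $x(\mathcal M)=\hat x(\mathcal M)$. So the mean label on $A$ exceeds the mean label on its complement, and the complement is never a level set. Thus at most $2^{m-1}-1$ proper nonempty sets $A$ have $I_A\ne\emptyset$.

If the labels are distinct, exactly $m-1$ of these intervals start at $0$, because $\hat x_i\to x_i$ as $\lambda\to0$. The number of endpoints in $(0,\infty)$ is then at most

$$2(2^{m-1}-1)-(m-1)=2^m-m-1. \tag{11}$$

By (2), the path has at most $2^m-m$ pieces on $\mathcal V$. This number increases with $m$.

Tied labels cannot give more pieces. Each breakpoint is witnessed by three nearby points at which some coordinate is not affine. Such witnesses, chosen in disjoint intervals, survive a small perturbation of the labels.

**Proof of Theorem 4, lower bound.** We use fully sampled complete graphs, for which $F=\operatorname{cut}$.

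*Step 1: attaining the maximum number of level sets.* We construct weights and real labels on $\{1,\dots,m\}$ such that every set $A$ is the unique minimizer of

$$E_{\zeta,\tau}(S)=\operatorname{cut}(S)-\zeta x(S)+\tau|S|$$

for some $(\zeta_A,\tau_A)\in\mathbb R^2$, where $\zeta_A>0$ whenever $A$ avoids the last node.

Start from the empty graph. To add a node, choose $K>0$ larger than all $|\zeta_A|$ and $\xi>0$ larger than all $|x_i|$. Join the new node to each old node $i$ with weight $K(x_i+\xi)$, and give it the label $-Z$.

On sets without the new node, the new objective equals the old $E_{\zeta-K,\tau+K\xi}$. On sets with it, the new objective equals the old $E_{\zeta+K,\tau-K\xi}$, plus $\zeta Z$, plus a term independent of the set and of $Z$.

For an old set $A$, use the parameters $(\zeta_A+K,\tau_A-K\xi)$. For $A$ together with the new node, use $(\zeta_A-K,\tau_A+K\xi)$. The first coordinate is positive in the first case and negative in the second. For large $Z$, every minimizer therefore excludes the new node in the first case and includes it in the second. The induction hypothesis determines the rest of the minimizer.

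Taking $\lambda=1/\zeta$ and $t=\tau/\zeta$ in Lemma 1(b), all $2^{m-1}-1$ nonempty sets avoiding node $m$ occur as level sets. This persists when the labels are scaled into $(-1,1)$ and perturbed slightly. Their intervals $I_A$ are bounded, since $\lambda\operatorname{cut}(A)\le2m$ on $I_A$. For distinct labels, (11) is thus attained if endpoints are counted with multiplicity.

*Step 2: the endpoints are distinct for generic labels.* Call $A$ *tight* at $\lambda_0$ if $x(A)-\hat x(A)=\lambda_0\operatorname{cut}(A)$. On a complete graph, incomparable sets satisfy

$$\operatorname{cut}(A)+\operatorname{cut}(A')>\operatorname{cut}(A\cup A')+\operatorname{cut}(A\cap A').$$

By Lemma 1(a), the tight sets at any $\lambda_0>0$ therefore form a chain.

Let $\lambda_0>0$ be an endpoint of $I_A$. Then $A$ is tight at $\lambda_0$ by continuity, but it is not a level set there. So it lies strictly between consecutive level sets $A_1\subset A_2$. The nodes of $B=A\setminus A_1$ and $B'=A_2\setminus A$ all have the same value. The three tightness equations give

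$$\phi_{B,B'}(x):=\frac{x(B)}{|B|}-\frac{x(B')}{|B'|}=\lambda_0\,g,$$

where $g$ belongs to a finite set that depends only on the weights.

The linear forms $\phi$ of different unordered pairs $\{B,B'\}$ of disjoint nonempty sets are not proportional. By avoiding finitely many hyperplanes, we can choose the labels so that no $\phi$ vanishes, and so that different unordered pairs never give the same value $\phi/g$ for nonzero $g$.

Two different sets with a common endpoint would then have the same pair $\{B,B'\}$, and hence the same $A_1$. They would be $A_1\cup B$ and $A_1\cup B'$. These sets are incomparable, so they cannot both be tight.

*Step 3: every endpoint is a breakpoint.* Suppose the path were affine near the endpoint $\lambda_0$ of $I_A$. For $i\in B$ and $j\in B'$, the difference $\hat x_i-\hat x_j$ is positive on $I_A$ and zero at $\lambda_0$. It would thus be negative on the other side of $\lambda_0$. There $A_1\cup B'$ would be a level set, so it would be tight at $\lambda_0$. This is impossible, since it is incomparable with $A$.

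The path therefore has $2^m-m-1$ breakpoints and $2^m-m$ pieces. ∎
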